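# Sustaining Correlated Equilibria Through Periodic Play

Claude

*Autonomous unpublished manuscript*

## Abstract

In Marden's rule for learning coarse correlated equilibria, each player repeats a sequence of at most $w$ actions but experiments only with constant ones. We ask which outcomes survive when a player may deviate to any sequence of length at most $w$. In every finite game, the limits of approximate pure equilibria in such sequences are exactly the equilibria of a hat-guessing device in which no player gains by taking another player's view. With two players these are the lotteries over pure Nash equilibria. With three or more players and integer payoffs, the sets that arise as limiting payoff sets are exactly the compact, convex, effectively closed sets. For three players it is undecidable whether an exact pure equilibrium in sequences exists for some $w$.

## 1 Introduction

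This paper studies the strategies that Marden [Mar13] introduced to obtain correlated behavior without communication. Each player repeats a sequence of actions of length at most $w$, and different players may use different lengths. In interdependent games, Marden's completely uncoupled rule selects an efficient coarse correlated equilibrium among those that such sequences realize consistently, provided there is one. Related rules treat correlated equilibrium [Mar17] or use a common random signal [BMS15].

The stability of these outcomes rests on a restriction: a content player experiments only with constant actions. Yet the same player is able to play every sequence of length at most $w$. What remains in equilibrium if he may deviate to any of them?

One might expect only cycles of pure Nash equilibria, since a player can adopt his opponent's length and best respond in every period. This is correct for two players. With three, a deviator can follow the cycle of either opponent, but following both may require a length greater than $w$. The calendar then acts as a source of private information.

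It is known that limits on strategic complexity can conceal correlation. The closest results are those of Bavly and Neyman [BN14] and Peretz [Per13], in which automata or bounded-recall players use the history of play to hide their correlation from an opponent. In our setting the strategies are deterministic, ignore the history, and obey the same bound. To our knowledge, their equilibria under unrestricted deviations have not been characterized.

A separate literature asks which sets are equilibrium payoff sets of finite games. For correlated equilibrium the answer is the polytopes [LSV11]. Nash equilibrium payoff sets are semialgebraic, and all nonempty compact semialgebraic sets occur as projections of equilibrium sets [VV16]. Both notions are decidable. Undecidability is known for games with state transitions and history-dependent strategies [UW11].

We answer the question for every finite game. The limiting outcomes are described by a single device that does not involve $w$, and each can be approached within $O(w^{-1/(2n)})$ at every $w$, where $n$ is the number of players. We then determine all possible limiting payoff sets of integer games with at least three players. They include round balls and sets whose maximal welfare is not computable, although the game has no states and nobody reacts to anybody. Finally, on an open set of $2\times2\times2$ games, exact periodic equilibria exist for all $w\ge15$ and have higher welfare than every Nash equilibrium.

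Several tools are borrowed. The information pattern of the device is the number-on-the-forehead model [CFL83]. We use additive secret sharing, and the exchangeable-array approach to limits of dense structures [DJ08]. Forcing a structure through identities between densities is an idea from graph limit theory [LS11, HN11]. Our games also use Wang's simulation of machines by tiles [Wan63] and Jordan's three-player matching pennies [Jor93].

## 2 Preliminaries

Let $G$ be a finite game with players $N=\{1,\dots,n\}$, $n\ge2$, action sets $\mathcal A_i$, and utilities $U_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. Utilities extend linearly to $\Delta(\mathcal A)$. We write $U=(U_1,\dots,U_n)$ and $B=\max_{i,a}|U_i(a)|$. The *welfare* of $q\in\Delta(\mathcal A)$ is $\sum_iU_i(q)$.

Fix a *window* $w\ge1$. In the game $G_w$, player $i$ chooses a sequence $\vec a_i$ of some length $l_i\le w$. At date $t$ he plays its entry $a_i(t)$ in position $t \bmod l_i$. The *outcome* $q(\vec a)$ is the long-run empirical distribution of $a(t)$, and player $i$ receives $U_i(q(\vec a))$. Let
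$$\operatorname{gap}_w(\vec a)=\max_{i}\max_{\vec b_i}\big[U_i(q(\vec b_i,\vec a_{-i}))-U_i(q(\vec a))\big],$$
where $\vec b_i$ ranges over all sequences of length at most $w$. We call $\vec a$ a *$w$-periodic $\delta$-equilibrium* if $\operatorname{gap}_w(\vec a)\le\delta$, and an *exact* one if the gap is zero. Only pure strategies of $G_w$ are considered.

Our object is the *limit set*
$$Q(G)=\Big\{\lim_{r} q(\vec a^{\,r}) : \vec a^{\,r}\text{ is a $w_r$-periodic $\delta_r$-equilibrium and }\delta_r\to0\Big\},$$
where the windows $w_r$ are arbitrary. Applying a map $\mathcal A_i\to\mathcal A_i$ to the entries of a sequence preserves its length, so every element of $Q(G)$ is a correlated equilibrium. The set $Q(G)$ is empty exactly when, for some $\delta>0$, no window admits a $\delta$-equilibrium.

## 3 Device Description

The device that describes $Q(G)$ works as follows.

- Every player wears a random hat. The hats are independent of one another and of a public signal.
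- Each player sees the signal and every hat except his own, and chooses an action. The view of player $j$ is called *seat $j$*.
- Before anything is drawn, a deviator may exchange his own view for a copy of any one seat. The other players act as before.
- The link with periodic play is that hat $j$ is the date modulo a prime $p_j$. The window is long enough to follow any $n-1$ of these primes, but not all $n$.

### 3.1 Notation

Let $\omega_0,\omega_1,\dots,\omega_n$ be independent random elements of standard Borel spaces. Here $\omega_0$ is the public signal and $\omega_j$ is hat $j$. We write $E_j$ for integration over $\omega_j$ with the other variables fixed.

A *hat profile* $f$ consists of such variables and measurable functions $f_i(\omega)\in\mathcal A_i$, where $f_i$ does not depend on $\omega_i$. Its outcome $q(f)$ is the law of $(f_1,\dots,f_n)$.

### 3.2 Formal Device Description

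The most that player $i$ can earn from seat $j\in N$ is
$$V_{ij}(f)=E\Big[\max_{b\in\mathcal A_i}E_j\,U_i(b,f_{-i})\Big].$$
Put $\operatorname{gap}(f)=\max_{i,j}\,[V_{ij}(f)-U_i(q(f))]$. It is nonnegative because $V_{ii}(f)\ge U_i(q(f))$.

**Definition 1 (Hat equilibrium).** A hat profile $f$ is a *hat equilibrium* if $\operatorname{gap}(f)=0$.

The conditions with $j=i$ are the usual obedience conditions. Those with $j\ne i$ say that no player envies another player's information.

## 4 Main Results

**Theorem 1.** *For every finite game $G$ there is a constant $C$ such that the following are equivalent for $q\in\Delta(\mathcal A)$.*

*(a) $q\in Q(G)$.*

*(b) $q$ is the outcome of a hat equilibrium.*

*(c) For every $w$ there is a $w$-periodic $Cw^{-1/(2n)}$-equilibrium $\vec a$ with $\|q(\vec a)-q\|_1\le Cw^{-1/(2n)}$.*

*The set $Q(G)$ is compact and convex. If $n=2$, it consists of the distributions supported on pure Nash equilibria.*

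A set $K\subseteq\mathbb R^n$ is *effectively closed* if some algorithm lists open boxes with rational corners whose union is the complement of $K$.

**Theorem 2.** *Let $n\ge3$. A set $K\subseteq\mathbb R^n$, possibly empty, equals $U(Q(G))$ for some $n$-player game $G$ with integer payoffs if and only if it is compact, convex and effectively closed.*

For example, let $H\subseteq\{1,2,\dots\}$ be the halting set and $\theta=\sum_{k\notin H}4^{-k}$. The segment from $0$ to $(\theta,0,0)$ is effectively closed. Hence there is a three-player integer game in which the best welfare in $Q(G)$ is the noncomputable number $\theta$. By contrast, the efficient coarse correlated equilibrium solves a linear program.

**Theorem 3.** *No algorithm that takes as input a three-player game with integer payoffs accepts every game of the first kind below and rejects every game of the second.*

*(i) Games with an exact $w$-periodic equilibrium for all sufficiently large $w$.*

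*(ii) Games with $Q(G)=\emptyset$.*

In particular, it is undecidable whether an exact periodic equilibrium exists for some window. The least such window, when there is one, has no computable bound in terms of the game.

The games behind Theorems 2 and 3 are not generic. The next result shows that the gain from unequal lengths is itself robust.

**Proposition 1.** *There is a nonempty open set of $2\times2\times2$ games in which every Nash equilibrium has welfare below $10$, while for every $w\ge15$ there is an exact $w$-periodic equilibrium with welfare above $17$.*

### 4.1 Proof of Theorem 1

We first show that hats can simulate independent sources hidden from arbitrary sets of players.

**Lemma 1.** *Let $(\xi_S)_{S\subseteq N}$ be independent, each uniform on a finite abelian group or on $\mathbb R/\mathbb Z$. Let $\mathcal F_j$ be generated by the $\xi_S$ with $j\notin S$, and let $Y_i\in\mathcal A_i$ be $\mathcal F_i$-measurable. There is a hat profile $f$ whose outcome is the law of $Y$ and for which*
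$$V_{ij}(f)=E\Big[\max_b E[U_i(b,Y_{-i})\mid\mathcal F_j]\Big].$$

*Proof.* For $j\in S$, let the $\eta_{S,j}$ be independent and uniform on the group of $\xi_S$. Put $\omega_0=\xi_\emptyset$ and $\omega_j=(\eta_{S,j})_{S\ni j}$. For nonempty $S$, realize $\xi_S$ as $\sum_{j\in S}\eta_{S,j}$.

Fix all variables except $\omega_j$. Then the $\xi_S$ with $j\notin S$ are fixed, and those with $j\in S$ are independent and uniform. So $Y_j$ does not depend on $\omega_j$, and $E_j$ acts on functions of $\xi$ as $E[\,\cdot\mid\mathcal F_j]$. Take $f=Y$. ∎

**Lemma 2.** *For every profile $\vec a$ of $G_w$ there is a hat profile $f$ with $q(f)=q(\vec a)$ and $\operatorname{gap}(f)\le\operatorname{gap}_w(\vec a)$.*

*Proof.* Let $t$ be uniform modulo $L=\operatorname{lcm}(l_1,\dots,l_n)$. For each maximal prime power $p^v$ dividing $L$, write $t\bmod p^v$ in base $p$. By the Chinese remainder theorem, all these digits are independent and uniform. Knowing $t\bmod l_j$ is equivalent to knowing, for each $p$, the lowest $v_j$ digits, where $p^{v_j}$ is the largest power of $p$ dividing $l_j$.

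Let $\xi_S$ collect the digits unknown to exactly the players in $S$, and apply Lemma 1 to $Y=a(t)$. Then $\mathcal F_j$ is generated by $t\bmod l_j$. So $V_{ij}(f)$ is the best payoff that player $i$ can obtain with a sequence of length $l_j\le w$. ∎

**Lemma 3.** *Let $p_1,\dots,p_n$ be distinct primes and let $m$ be coprime to them. Suppose that*
$$m\prod_{j\ne i}p_j\le w<\prod_{j}p_j\qquad\text{for all }i\in N.$$
*Let $f$ be a hat profile with $\omega_0$ uniform on $\mathbb Z/m$ and $\omega_j$ uniform on $\mathbb Z/p_j$. Then some profile $\vec a$ of $G_w$ has $q(\vec a)=q(f)$ and $\operatorname{gap}_w(\vec a)\le\operatorname{gap}(f)$.*

*Proof.* At date $t$, evaluate $f$ at $\omega_0=t\bmod m$ and $\omega_j=t\bmod p_j$. Player $i$ uses a sequence of length $m\prod_{j\ne i}p_j\le w$, and the outcome is $q(f)$.

Suppose he deviates to a sequence of length $l\le w$. Some $p_j$ does not divide $l$. Take $t$ uniform modulo $L=lm\prod_kp_k$. Then $\omega_j$ is independent of $t\bmod (L/p_j)$, which determines both the deviating action and all the other $\omega_k$. The deviation therefore earns at most $V_{ij}(f)$. ∎

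The next two lemmas use the following bound. If $Z_1,\dots,Z_M$ are independent and identically distributed in $\mathcal A_{-i}$, then summing standard deviations over $b$ gives
$$E\Big|\max_b\frac1M\sum_{s=1}^MU_i(b,Z_s)-\max_bE\,U_i(b,Z_1)\Big|\le \frac{B|\mathcal A_i|}{\sqrt M}.\tag{1}$$
Write $\Phi(f)=\big(q(f),(V_{ij}(f))_{i,j}\big)$. The gap is a Lipschitz function of $\Phi(f)$.

**Lemma 4.** *There is a constant $C_0$, depending only on $G$, with the following property. For every hat profile $f$ and all integers $m_0,\dots,m_n\ge M$, some hat profile $f'$ with each $\omega_j$ uniform on $m_j$ points satisfies $\|\Phi(f')-\Phi(f)\|_1\le C_0M^{-1/2}$.*

*Proof.* Draw $m_j$ independent copies of each $\omega_j$. Let $f'$ be the restriction of $f$ to the resulting grid, with each coordinate uniform on its index set.

The values of a bounded function $h(\omega)$ at two grid points that share no index are independent. Hence the grid average of $h$ has mean $Eh$ and variance at most $(n+1)\|h\|_\infty^2/M$. Apply this to the indicators of $\{f=a\}$ and to $h_{ij}=\max_bE_jU_i(b,f_{-i})$.

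Applying (1) on each grid line in direction $j$ shows that $V_{ij}(f')$ differs from the grid average of $h_{ij}$ by at most $B|\mathcal A_i|M^{-1/2}$ in expectation. Thus $E\|\Phi(f')-\Phi(f)\|_1\le C_0M^{-1/2}$, and some realization of the grid suffices. ∎

**Lemma 5.** *The set of vectors $\Phi(f)$, over all hat profiles $f$, is closed.*

*Proof.* We use Hoover's representation theorem [Kal05, Corollary 7.23]. Suppose that the law of a finite-valued array $(Y_k)_{k\in\mathbb N^n}$ is invariant under separate permutations of each index. Then the array has the same law as
$$Y_k=F\big((\xi_{S,k_S})_{S\subseteq N}\big)$$
for some measurable $F$. Here $k_S=(k_j)_{j\in S}$, and the $\xi_{S,k_S}$ are independent and uniform on $[0,1)$.

Suppose that $\Phi(f^r)$ converges. For each $r$, draw one public signal and infinitely many independent copies of each hat. Let $Y^r_k\in\mathcal A$ be the value of $f^r$ when copy $k_j$ of hat $j$ is used for every $j$. Along a subsequence, $Y^r$ converges in law in the compact space $\mathcal A^{\mathbb N^n}$ to an array $Y$. The limit inherits the invariance, so it has a representation $F$. It also inherits the property that the $i$th component of $Y_k$ does not depend on $k_i$.

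Changing $k_i$ redraws exactly the sources with $i\in S$. By Fubini's theorem, $F_i$ is therefore almost surely a function of the sources with $i\notin S$. Lemma 1 now gives a hat profile $f$, and $q(f)=\lim q(f^r)$.

Fix $i,j$. For an array $X$, let $v_M(X)$ be the expectation of $\max_b\frac1M\sum_sU_i(b,Z_s)$, where $Z_1,\dots,Z_M$ are the opponents' actions at $M$ fixed positions on a line in direction $j$. In $Y^r$ these entries are conditionally independent and identically distributed given seat $j$. The same holds in $Y$ given the sources with $j\notin S$. By (1), both $|v_M(Y^r)-V_{ij}(f^r)|$ and $|v_M(Y)-V_{ij}(f)|$ are at most $B|\mathcal A_i|M^{-1/2}$. For fixed $M$ we have $v_M(Y^r)\to v_M(Y)$. Letting $M\to\infty$ gives $V_{ij}(f)=\lim V_{ij}(f^r)$. ∎

*Proof of Theorem 1.* Lemmas 2 and 5 show that (a) implies (b). Clearly (c) implies (a).

Assume (b), and put $y=w^{1/n}$. By Bertrand's postulate, choose primes $p_j\in(2^{j-1}y,2^jy]$. Let $m=\lfloor y/2^{n(n-1)}\rfloor$. For large $w$ we have $1\le m<p_1$, and the hypotheses of Lemma 3 on $m$ and the primes hold. Lemma 4 with sizes $m,p_1,\dots,p_n$, followed by Lemma 3, gives (c) with error $O(m^{-1/2})=O(w^{-1/(2n)})$. Enlarging $C$ covers the remaining $w$.

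Compactness follows from Lemma 5. For convexity, let a public coin choose between two independent hat profiles; this averages their vectors $\Phi$.

If $n=2$, then $V_{12}(f)=E\max_bU_1(b,f_2)$, and symmetrically for player 2. So a hat equilibrium is almost surely a pure Nash equilibrium. Conversely, a public lottery over pure Nash equilibria is a hat equilibrium. ∎

### 4.2 Games That Enforce Tilings

A *tile system* consists of a finite set $T$, a set $T_0\subseteq T$, and relations $R_1,R_2\subseteq T^2$. A *tiling* is a map $\tau:\{0,1,\dots\}^2\to T$ with $\tau(0,0)\in T_0$ and
$$(\tau(x,y),\tau(x+1,y))\in R_1,\qquad(\tau(x,y),\tau(x,y+1))\in R_2 .$$
It is *periodic* if it depends only on $x,y$ modulo some $P\ge1$.

From a tile system we build two three-player games, a *tight* one with $\lambda=2$ and a *loose* one with $\lambda=3$. Throughout, $(i,j,k)$ denotes any ordering of the players. There are three kinds of actions.

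**Reports.** A report of player $i$ contains bits $c_j^i,z_j^i$ for each $j\ne i$. For each of the two ordered pairs $(j,k)$ of other players, it also contains bits $e_{jk},s_{jk}$ and a tile $\tau_{jk}$. The intended meaning is that hat $j$ carries a color $c_j\in\{0,1\}$ and an integer $x_j$, and that
$$z_j=\mathbf 1\{x_j=0\},\quad e_{jk}=\mathbf 1\{x_k=x_j\},\quad s_{jk}=\mathbf 1\{x_k=x_j+1\},\quad\tau_{jk}=\tau(x_j,x_k).$$
Three reports are *consistent* if the following hold for every ordering.

- (C1) $c_j^i=c_j^k$ and $z_j^i=z_j^k$. We then omit the superscripts.
- (C2) If $z_j=1$, then $e_{jk}=z_k$. If $z_j=z_k=1$, then $\tau_{jk}\in T_0$.
- (C3) If $e_{ij}=1$, then $s_{ik}=s_{jk}$, $\tau_{ik}=\tau_{jk}$ and $\tau_{ki}=\tau_{kj}$.
- (C4) If $s_{ij}=1$, then $e_{jk}=s_{ik}$, $(\tau_{ik},\tau_{jk})\in R_1$ and $(\tau_{ki},\tau_{kj})\in R_2$.

**Challenges.** The *tests* of player $k$ are the functions
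$$1-\lambda z_k^i\qquad\text{and}\qquad e_{jk}-\lambda s_{jk}$$
of his opponents' reports, for both choices of $(i,j)$. In the tight game their negatives are also tests. Every test is at most $2$. A challenge by player $k$ names a test and guesses the two bits $c_i^j$ and $c_j^i$.

**Exits.** Each player has two exits, labeled $0$ and $1$. Let $\chi(a_i)=1$ if $a_i$ is exit $1$, and $\chi(a_i)=0$ for all other actions.

Every payoff is $-5$, with three exceptions.

- If all three players report and the reports are consistent, each receives $0$.
- A challenger receives the value of his test if the other two players report and both his guesses are correct.
- A player $i$ who exits receives $0$ if $\chi(a_i)\ne\chi(a_{i+1})$, with indices taken modulo $3$.

**Lemma 6.** *In a hat equilibrium of either game, the players almost surely give consistent reports. Moreover, $E_k\phi\le0$ almost surely for every test $\phi$ of player $k$.*

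*Proof.* At any action profile other than a consistent triple of reports, someone receives $-5$. This is true of any player who reports. If nobody reports, it is true of any challenger. If all exit, the three inequalities between the bits $\chi(a_i)$ cannot all hold. At most one player has a positive payoff, so the welfare at such a profile is at most $-3$.

From seat $i+1$, player $i$ knows $f_{i+1}$ and can secure $0$ by exiting. Thus equilibrium payoffs are nonnegative. It follows that the reports are almost surely consistent and that all payoffs are $0$.

From his own seat, player $k$ can earn $0$ by taking exit $1$. He can also earn $E_k\phi$ by challenging with the colors in his own report, which are correct by (C1). Hence $0=V_{kk}\ge E\max\{0,E_k\phi\}$. ∎

**Lemma 7.** *Consider a hat equilibrium of either game. For almost every value of $\omega_0$ there are a tiling $\tau$ and sets $\Omega^j_r$, $r\ge0$, of values of $\omega_j$, each of positive probability, such that*
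$$\tau_{jk}=\tau(r,r')\quad\text{almost surely on }\Omega^j_r\times\Omega^k_{r'} .$$
*In the tight game, $\Pr(\Omega^j_r)=2^{-r-1}$, and for each $j$ these sets form a partition up to null sets.*

*Proof.* Fix $\omega_0$ so that the conclusions of Lemma 6 hold conditionally, and ignore null sets. We repeatedly use a consequence of Fubini's theorem. Suppose that a function not depending on $\omega_i$ equals a function not depending on $\omega_j$, on a product set of positive probability. Then on that set both are a function of $\omega_k$ alone.

We construct the sets by induction on $r$, so that for all $j\ne k$,
$$e_{jk}=\mathbf 1\{\omega_k\in\Omega^k_r\}\quad\text{whenever }\omega_j\in\Omega^j_r.\tag{2}$$
By (C1), $z_j$ is a function of $\omega_j$ alone. Let $\Omega^j_0=\{z_j=1\}$. The first test gives $\Pr(\Omega^j_0)\ge1/\lambda$, with equality in the tight game. Condition (C2) gives (2) for $r=0$.

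Assume (2) for $r$. On $\Omega^i_r\times\Omega^j_r$ we have $e_{ij}=1$, so $s_{ik}=s_{jk}$ by (C3). Hence there is a set $\Omega^k_{r+1}$ such that, for both $j\ne k$,
$$s_{jk}=\mathbf 1\{\omega_k\in\Omega^k_{r+1}\}\quad\text{whenever }\omega_j\in\Omega^j_r.\tag{3}$$
The second test, evaluated on $\Omega^j_r$, gives $\lambda\Pr(\Omega^k_{r+1})\ge\Pr(\Omega^k_r)$, again with equality in the tight game. On $\Omega^i_r\times\Omega^j_{r+1}$ we have $s_{ij}=1$ by (3). There (C4) and (3) give
$$e_{jk}=s_{ik}=\mathbf 1\{\omega_k\in\Omega^k_{r+1}\}.$$
Since $e_{jk}$ does not depend on $\omega_i$, this proves (2) for $r+1$.

Next apply (C3) on $\Omega^i_r\times\Omega^j_r\times\Omega^k_{r'}$. The equality $\tau_{ik}=\tau_{jk}$ shows that $\tau_{jk}$, restricted to $\Omega^j_r\times\Omega^k_{r'}$, does not depend on its first hat. The other tile equality, with the roles permuted, shows that it does not depend on its second hat. It is therefore a constant $\tau_{jk}(r,r')$.

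The same equalities show that this constant is unchanged when either subscript is replaced by the third player. Such replacements connect all six ordered pairs, so there is a common value $\tau(r,r')$. By (C2), $\tau(0,0)\in T_0$. Condition (C4) on $\Omega^i_r\times\Omega^j_{r+1}\times\Omega^k_{r'}$ gives both adjacency conditions.

Finally, if $\Omega^j_r\cap\Omega^j_{r'}$ has positive probability, then (2) implies $\Omega^k_r=\Omega^k_{r'}$. In the tight game these sets have probabilities $2^{-r-1}$ and $2^{-r'-1}$, so $r=r'$. The sets $\Omega^j_r$ are thus disjoint, and their probabilities sum to $1$. ∎

**Lemma 8.** *Let $\tau$ be a tiling. Give each hat a fair color $c_j$ and an independent integer $x_j$ with law $\pi(x)=2^{-x-1}$, $x\ge0$. Then truthful reporting is a hat equilibrium of the tight game. If $\tau$ is periodic, the loose game has an exact $w$-periodic equilibrium for all large $w$.*

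*Proof.* Truthful reports are consistent and pay $0$. Reports and exits never pay more, so only challenges need to be checked.

From seat $j\ne k$, player $k$ does not see $c_j$. Provided each color has probability at least $1/3$, any challenge earns at most $\frac23\cdot2-\frac13\cdot5<0$. From his own seat, a challenge earns either $-5$ or $E_k\phi$. Up to sign in the tight game, the latter is
$$1-\lambda\pi(0)\qquad\text{or}\qquad\pi(x_j)-\lambda\pi(x_j+1).\tag{4}$$
For $\lambda=2$ both vanish, which proves the first claim.

If $\tau$ has period $P$, read the $x_j$ and all the intended meanings modulo $P$. Truthful reports remain consistent. The induced law on $\mathbb Z/P$ satisfies $\pi(0)\ge1/2$ and $\pi(x+1)\ge\pi(x)/2>0$. So for $\lambda=3$ the finitely many expressions (4) are strictly negative. Truthful reporting therefore remains a hat equilibrium when the laws of the pairs $(c_j,x_j)$ are perturbed slightly.

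For large $w$, choose primes $p_j\in(2^{j-1}w^{1/3},2^jw^{1/3}]$. Realize a sufficiently close approximation to the law of $(c_j,x_j)$ as a function of a uniform element of $\mathbb Z/p_j$. Lemma 3 with $m=1$ gives an exact equilibrium. ∎

### 4.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $G$ have integer payoffs. By Theorem 1, $U(Q(G))$ is compact and convex. Put $\delta_w=C'/\lfloor w^{1/(2n)}\rfloor$ for a sufficiently large integer $C'$. By Theorem 1 and compactness of $\Delta(\mathcal A)$, a vector $u$ belongs to $U(Q(G))$ if and only if, for every $w$, some $w$-periodic $\delta_w$-equilibrium has payoffs within $\delta_w$ of $u$ in every coordinate. For each $w$ this condition describes a computable finite union of closed rational boxes. Listing open boxes that exhaust the complements of these unions shows that $U(Q(G))$ is effectively closed.

Conversely, let $K\subseteq[-D,D]^n$ be compact, convex and effectively closed, with $D$ a positive integer. Every point of this cube can be written as
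$$\theta(\beta)=\sum_{r\ge0}2^{-r-1}\beta(r),\qquad\beta(r)\in\{-D,D\}^n .$$
Consider a Turing machine that reads the infinite input $\beta$ in stages. Its first $r$ symbols confine $\theta(\beta)$ to a closed box. At stage $r$, the machine halts if that box lies inside one of the boxes produced in $r$ steps of the listing for the complement of $K$. It runs forever exactly when $\theta(\beta)\in K$.

Encode this machine by tiles in the standard way [Wan63], using one tape that is infinite to the right and a wall symbol in cell $-1$. The tile at $(x,y)$ records three things: the input symbol $\beta(x)$, whether $y=0$, and the contents at time $y$ of cells $x-1,x,x+1$, including any head and its state. Halting states are not allowed. The relation $R_1$ requires agreement on shared cells and on whether $y=0$. The relation $R_2$ preserves the input symbol and the wall, marks the upper tile as having $y>0$, and updates the middle cell by one step of the machine. Tiles with $y=0$ hold the input and have no head in cell $x+1$. The set $T_0$ places the wall and the initial head in that row.

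Tilings then correspond to nonhalting runs. All tiles in column $x$ carry the input symbol $\beta(x)$.

Take the tight game of this system, and add $n-3$ players who have one action each and payoff $0$. For each $i\in N$, choose a player $i'\in\{1,2,3\}\setminus\{i\}$ and one of the two tile entries in his report. Add to $U_i$ a bonus equal to coordinate $i$ of the input symbol on that tile, or $0$ if $i'$ does not report. The bonus does not depend on $a_i$. So neither change affects any gap, and the limit set is that of the tight game.

In a hat equilibrium of the tight game, the original payoffs are $0$. By Lemma 7, the expected bonus vector given $\omega_0$ is $\theta(\beta)$, where $\beta$ is the input of a tiling. This vector lies in $K$. Its average over $\omega_0$ also lies in $K$, because $K$ is closed and convex. By Lemma 8, every point of $K$ is obtained. Theorem 1 completes the proof. ∎

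*Proof of Theorem 3.* We use the theorem of Gurevich and Koryakov [GK72]; see also [BGG97, Theorem 3.1.7]. Among tile systems with $T_0=T$, no algorithm accepts all those with a periodic tiling and rejects all those with no tiling.

The loose game is computable from the tile system. If there is a periodic tiling, the game is of kind (i) by Lemma 8. If there is no tiling, it has no hat equilibrium by Lemma 7, and so it is of kind (ii) by Theorem 1. ∎

### 4.4 Proof of Proposition 1 and a Learning Rule

*Proof of Proposition 1.* Consider the symmetric game with the following payoffs.

| Number of opponents playing 1 | 0 | 1 | 2 |
|---|---|---|---|
| Payoff from action 1 | 3 | 0 | 15 |
| Payoff from action 0 | 0 | 3 | 16 |

If the opponents independently play 1 with probabilities $x$ and $y$, the advantage of action 1 is $3-6x-6y+8xy$. The Nash equilibria fall into three cases.

- If someone surely plays 1, the others play 0. The welfare is $9$.
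- Otherwise, if someone surely plays 0, the others mix equally. The welfare is $17/2$.
- If everyone mixes, then $(4x-3)(4y-3)=3$ for each pair. So all play 1 with probability $(3-\sqrt3)/4$, and each earns $12-21\sqrt3/4<3$.

By upper hemicontinuity, Nash welfare is below $10$ in all nearby games.

For $w\ge15$, choose a prime $p\ge5$ with $3p\le w<6p$. Let the hats be uniform on $\{0,\dots,p_j-1\}$, where $(p_1,p_2,p_3)=(2,3,p)$. The color of a hat is its parity, so each color has probability at least $1/3$. A player plays 1 if the two colors he sees agree, and 0 otherwise.

All three play 1 with probability $\rho=\frac14+\frac1{12p}$, which lies between $1/4$ and $1/3$. Otherwise exactly one plays 1, which is a pure Nash equilibrium. Each player earns $15\rho+3(1-\rho)>6$.

Consider first player $i$'s own seat. If he sees different colors, exactly one opponent plays 1, and action 0 is better by $3$. If he sees equal colors, his opponents agree, and both play 0 with probability at least $1/3$. Action 1 is then better by at least $3\cdot\frac13-\frac23=\frac13$.

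For the other seats, measure losses against best responding to the realized actions. The prescribed strategy loses $\rho<1/3$. From seat $j\ne i$, player $i$ sees that $j$ plays 0 with probability at least $4/9$. On that event the third player takes each action with conditional probability at least $1/3$, so either choice loses at least $1$. The loss from seat $j$ is thus at least $4/9$.

These margins do not depend on $p$. The profile is therefore a hat equilibrium with welfare above $17$ throughout a fixed neighborhood of the game. Apply Lemma 3 with $m=1$. ∎

For $15\le w\le29$, the three sequences above have lengths $15$, $10$ and $6$. Such equilibria can also be learned, by a direct application of a known rule.

**Corollary 1.** *Suppose that every player has at least two actions, and that each player's payoffs are linearly independent over $\mathbb Q$. If an exact $w$-periodic equilibrium exists, then some completely uncoupled rule, operating on synchronized blocks of periods, has only welfare-maximizing exact $w$-periodic equilibria as its stochastically stable outcomes.*

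*Proof.* A game is *interdependent* if, at every profile, every nonempty proper coalition can change the payoff of some outsider. Pradelski and Young [PY12] give a completely uncoupled rule with the following property. In an interdependent game with a pure Nash equilibrium, every stochastically stable state is a welfare-maximizing pure Nash equilibrium.

Run their rule on $G_w$, using average payoffs over blocks of $\operatorname{lcm}(1,\dots,w)$ periods. To check interdependence, fix the sequences outside a coalition. Two distinct constant profiles of the coalition give an outsider payoffs that are nonzero rational combinations of disjoint sets of his payoffs in $G$. These differ, so at least one differs from his current payoff. ∎

## 5 Conclusion

Allowing players to deviate to every sequence they are able to play removes all correlation beyond lotteries over pure Nash equilibria in two-player games. With three or more players, unequal cycle lengths supply exactly the correlation of a hat-guessing device. The resulting payoff sets of integer games are constrained only by compactness, convexity and effective closedness.

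Theorems 1 and 2 concern limits of approximate equilibria, and we do not claim that the exponent $1/(2n)$ is optimal. The undecidability in Theorem 3 uses nongeneric games with unboundedly many actions. Whether it persists for a fixed number of actions remains open.

## References

[BGG97] E. Börger, E. Grädel, and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

[BMS15] H. P. Borowski, J. R. Marden, and J. S. Shamma. Learning efficient correlated equilibria. arXiv:1512.02160, 2015.

[BN14] G. Bavly and A. Neyman. Online concealed correlation and bounded rationality. *Games and Economic Behavior*, **88**:71–89, 2014.

[CFL83] A. K. Chandra, M. L. Furst, and R. J. Lipton. Multi-party protocols. In *Proceedings of STOC*, 94–99, 1983.

[DJ08] P. Diaconis and S. Janson. Graph limits and exchangeable random graphs. *Rendiconti di Matematica*, **28**:33–61, 2008.

[GK72] Y. Gurevich and I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal*, **13**:319–321, 1972.

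[HN11] H. Hatami and S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the American Mathematical Society*, **24**:547–565, 2011.

[Jor93] J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. *Games and Economic Behavior*, **5**:368–386, 1993.

[Kal05] O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

[LS11] L. Lovász and B. Szegedy. Finitely forcible graphons. *Journal of Combinatorial Theory, Series B*, **101**:269–301, 2011.

[LSV11] E. Lehrer, E. Solan, and Y. Viossat. Equilibrium payoffs of finite games. *Journal of Mathematical Economics*, **47**:48–53, 2011.

[Mar13] J. R. Marden. Selecting efficient coarse correlated equilibria through distributed learning. Extended abstract, 2013.

[Mar17] J. R. Marden. Selecting efficient correlated equilibria through distributed learning. *Games and Economic Behavior*, **106**:114–133, 2017.

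[Per13] R. Peretz. Correlation through bounded recall strategies. *International Journal of Game Theory*, **42**:867–890, 2013.

[PY12] B. S. R. Pradelski and H. P. Young. Learning efficient Nash equilibria in distributed systems. *Games and Economic Behavior*, **75**:882–897, 2012.

[UW11] M. Ummels and D. Wojtczak. The complexity of Nash equilibria in limit-average games. arXiv:1109.6220, 2011.

[VV16] G. Vigeral and Y. Viossat. Semi-algebraic sets and equilibria of binary games. arXiv:1601.01895, 2016.

[Wan63] H. Wang. Dominoes and the AEA case of the decision problem. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, 23–55. Polytechnic Press, 1963.
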